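# SPARSEFREQ - Estimating Haplotype Frequencies from Phased Data by Accelerated Entry Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Halperin and Hazan showed that the likelihood of $n$ phased haplotypes with missing data can be maximized over $m$ listed candidate haplotypes, to within a factor $e^\varepsilon$, in polynomial time. We give a faster, randomized algorithm. Suppose that the compatibility matrix has $N$ nonzero entries and no zero row or column, and that $0<\varepsilon\le n$. The algorithm always returns an $e^\varepsilon$-approximate solution, and its expected number of operations in exact real arithmetic is
$$\tilde O\Big(N+\sqrt{N\,n\,(n+m)/\varepsilon}\Big).$$
The known bound for the EM algorithm is $\tilde O(Nn/\varepsilon)$. For fixed $\varepsilon<1/2$ and $n\le m$ our bound is $\tilde O(nm)$, which we show is optimal on dense inputs up to logarithmic factors. High-accuracy methods can still be faster when $\varepsilon$ is very small or $n$ is much larger than $m$.

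The bound holds for every nonnegative matrix without zero rows or columns, whatever the magnitude of its entries. It therefore also applies to mixture weights and log-optimal portfolios with equally weighted observations, and to proportionally fair packing.

## 1 Introduction

A haplotype lists the alleles that one chromosome carries at a sequence of single nucleotide polymorphisms (SNPs). Association studies compare the frequencies of haplotypes between populations, and these frequencies must be estimated from samples in which some alleles were not read. An incomplete sample is consistent with several haplotypes, so counting does not suffice. The usual estimate is the distribution under which the sample is most likely.

Halperin and Hazan [11] gave the algorithm HAPLOFREQ for this task. Their main theorem says that it comes within a factor $e^\varepsilon$ of the largest likelihood in polynomial time. With $n$ samples and $m$ candidates, their analysis allows $O(n^2\log m/(\varepsilon\tau)^2)$ improvement steps, each of cost $O(nm+m\log m)$. Here $\tau$ is a lower bound on the probability assigned to any sample.

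The same objective arises in tomography and portfolio selection, and better bounds are now known. Let $N$ count the consistent pairs of a sample and a candidate. The EM algorithm [7, 9] needs $O(n\log m/\varepsilon)$ iterations [12, 20] (see [6] for a recent treatment), and so takes time $\tilde O(Nn/\varepsilon)$. Criado, Martínez-Rubio and Pokutta [8] obtain the same time for the dual problem, proportionally fair packing. The stochastic method of Tsai, Cheng and Li [19] takes time $\tilde O(m^2n^2/\varepsilon^2)$, which is attractive when $\varepsilon$ is comparable to $n$. Among methods with logarithmic dependence on $1/\varepsilon$, cutting planes take time $\tilde O(mN+m^3)$ [14]. Interior point methods take about the time needed to multiply matrices of order $n+m$ [15], or nearly linear time on sufficiently tall dense inputs [17].

We present an algorithm, SPARSEFREQ, whose expected running time is
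$$\tilde O\Big(N+\sqrt{N\,n\,(n+m)/\varepsilon}\Big).$$
The second term improves on EM by two factors. The first is $\sqrt{n/\varepsilon}$, and comes from acceleration. The second is $\sqrt{N/(n+m)}$, and comes from sampling single entries of the matrix.

In particular, the time is both $\tilde O(N\sqrt{n/\varepsilon})$ and $\tilde O(N+n(n+m)/\varepsilon)$. When $N=(n+m)\sqrt{n/\varepsilon}$, it is below each of these by a factor $(n/\varepsilon)^{1/4}$. For example, take $m=n$, $N=n^{3/2}$ and fixed $\varepsilon$. Our bound is then $\tilde O(n^{7/4})$, the EM bound is $\tilde O(n^{5/2})$, and every earlier bound above is at least quadratic. For fixed $\varepsilon$ and $n\le m$, the whole computation costs no more than polylogarithmically many steps of HAPLOFREQ.

We do not improve on the high-accuracy methods when $\varepsilon$ is very small or $n\gg m$. As in [11], the candidates are listed explicitly. We make no claim about the semidefinite relaxation for unphased genotypes that is also studied there.

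Several of our ingredients are known. The outer loop is an implicit form of the accelerated scheme of Auslender and Teboulle [2]. Placing a stochastic solver inside an accelerated proximal loop follows [10, 16]. The inner loop uses variance reduction [13] in primal-dual form [18]. The closest work in technique is that of Carmon, Jin, Sidford and Tian [3, 4], who obtain running times of a similar shape for matrix games, with a dependence on norms of the matrix. Our multiplicative update is the rule Prod of Cesa-Bianchi, Mansour and Stoltz [5].

These tools do not apply directly. The gradient of the log-likelihood is not Lipschitz, and smoothness relative to the entropy does not by itself permit acceleration [1]. Our analysis rests on two observations. First, each proximal subproblem has bounded curvature *at its solution and on the support of that solution*, and with the Prod update the sampling error is measured only there. Second, a column whose curvature becomes large along the way can be switched off for the rest of a round. A maximal inequality shows that such columns carry little of the solution's mass.

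## 2 Estimating Haplotype Frequencies

A partial haplotype is a string over $\{0,1,*\}$. A binary string is consistent with it if the two agree outside the starred positions. Put $A_{ij}=1$ if candidate $j$ is consistent with sample $i$, and $A_{ij}=0$ otherwise. Writing $A_i$ for the $i$-th row, the likelihood of a distribution $p$ on the candidates is $\prod_iA_ip$. We allow arbitrary nonnegative entries.

**Definition 1 (Phased Frequency Estimation).**
**Input:** *A matrix $A\in\mathbb R_{\ge0}^{n\times m}$ with no zero row or column, given by its $N$ nonzero entries, and a number $0<\varepsilon\le n$.*
**Goal:** *Find an $e^\varepsilon$-approximate solution. This is a probability vector $p$ with $f(p)\ge e^{-\varepsilon}f(o)$, where $f(p)=\prod_iA_ip$ and $o$ is a probability vector maximizing $f$.*

Zero columns can be deleted, and a zero row makes $f$ vanish, so nothing is lost by excluding them. Note that $n+m\le2N$. We count arithmetic operations, comparisons, square roots, exponentials, logarithms and uniform random draws on real numbers at unit cost. Scalar functions act on vectors coordinatewise, and $\tilde O$ hides powers of $\log(2nm(1+1/\varepsilon))$.

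For $x\ge0$ with $Ax>0$, let
$$F(x)=\|x\|_1-\frac1n\sum_i\log A_ix,\qquad g_j(x)=\frac1n\sum_i\frac{A_{ij}}{A_ix}.$$
Then $F$ is convex, $\nabla F=\mathbf 1-g$, and $x\cdot g(x)=1$. On each ray $F$ is smallest where $\|x\|_1=1$, so $o$ minimizes $F$. Each $g_j$ is homogeneous of degree $-1$. It is also a sum of log-convex functions, and hence is log-convex and convex.

### 2.1 An Accelerated Approximation Algorithm

We use the parameters
$$L=C\log\big(2nm(1+1/\varepsilon)\big),\quad \nu=e^{-L/2},\quad \kappa=\Big\lceil\frac N{n+m}\Big\rceil,\quad U=\frac{10nL^2}{\varepsilon},\quad \Lambda=18L^2\kappa .$$
Each of $n,m,U,\Lambda$ is at most $L^2$ times a fixed power of $2nm(1+1/\varepsilon)$. A sufficiently large absolute constant $C$ therefore ensures that
$$L\ge8+4\log m,\qquad 200L^3U^2\Lambda n\sqrt{m\nu}\le1. \tag{1}$$
In particular $m\nu\le1$, $6LU\nu\le1$ and $\max(2U,\Lambda)\le e^L$.

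Let $H(s,t)=s\log(s/t)-s+t$, with $H(0,t)=t$, and define
$$\ell(t)=\log(1+t/\nu),\qquad D(z',z)=\sum_jH(z'_j+\nu,\,z_j+\nu).$$
Thus $D$ is the Bregman divergence of a convex function with gradient $\ell$, and $0\le\ell\le L$ on $[0,L]$.

The algorithm keeps two vectors $x,z$ and a weight $S$. Given a step size $a$, each vector $v\ge0$ determines a possible move:
$$x^+(v)=\frac{Sx+av}{S+a},\qquad \gamma(v)=a\nabla F(x^+(v)),\qquad \ell(z^+(v))=\max\{0,\ \ell(z)-\gamma(v)\}.$$

**Definition 2.** *A vector $v\ge0$ is* **admissible** *if $\gamma(v)\cdot(v-z^+(v))\le1/U$.*

Admissibility can be tested in time $O(N)$. The procedure FindStep, described in subsection 2.3, returns an admissible vector.

```
Procedure SparseFreq(ε)
  x ← the vector x₀ of Lemma 1;  z ← (1/m,…,1/m);  S ← 1;  sum ← 0
  while S < U do
      a ← min(S, √(κS))
      v ← FindStep(x, z, S, a)
      (x, z, S) ← (x⁺(v), z⁺(v), S + a)
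      sum ← sum + a·x
  return p = sum / ‖sum‖₁
```

**Theorem 1 (Main).** *On every input as in Definition 1, SparseFreq returns a probability vector $p$ with*
$$\max_jg_j(p)\le1+\varepsilon/n, \tag{2}$$
*and this $p$ is an $e^\varepsilon$-approximate solution. The expected number of operations is*
$$O\Big(L^6\Big(N+\sqrt{N\,n\,(n+m)/\varepsilon}\Big)\Big).$$

Condition (2) is the certificate of near-optimality that underlies HAPLOFREQ. We first construct the starting point, and then show what admissible steps achieve.

**Lemma 1.** *In time $O(NL)$ one can compute a positive probability vector $x_0$ with $g(x_0)\le2$ and $F(x_0)-F(o)\le1$.*

**Proof:** We use the known averaging argument for EM (see [20]). Start from the uniform vector $p^0$ and let $p^{t+1}_j=p^t_jg_j(p^t)$. These are positive probability vectors, so $\prod_{t<r}g_j(p^t)=mp^r_j\le m$. Take $r=\lceil\log_2m\rceil+1$, and let $x_0$ be the average of $p^0,\dots,p^{r-1}$. Log-convexity gives $g_j(x_0)\le m^{1/r}\le2$. Convexity of $F$ gives $F(x_0)-F(o)\le o\cdot g(x_0)-1\le1$. □

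Write $a_k,v_k,\gamma_k$ for the values of $a,v,\gamma(v)$ in iteration $k$, and $x_k,z_k,S_k$ for the state after it. Let $\Phi_k=F(x_k)-F(o)\ge0$.

**Lemma 2.** *If $v_1,\dots,v_k$ are admissible, then $S_k\Phi_k\le L$ and $\|z_k\|_1\le L$. If moreover $k\ge1$, then for all $j$,*
$$a_k\big(g_j(x_k)-1\big)\le\ell(z_{k,j})-\ell(z_{k-1,j})\le L. \tag{3}$$

**Proof:** The vector $z_k$ minimizes $\gamma_k\cdot z+D(z,z_{k-1})$ over $z\ge0$. Its optimality condition and the three-point identity for Bregman divergences give
$$\gamma_k\cdot(z_k-w)\le D(w,z_{k-1})-D(w,z_k)\qquad\text{for all }w\ge0. \tag{4}$$
By convexity at $x_k$, and then admissibility,
$$S_k\Phi_k-S_{k-1}\Phi_{k-1}\le\nabla F(x_k)\cdot(S_kx_k-S_{k-1}x_{k-1}-a_ko)=\gamma_k\cdot(v_k-o)\le\gamma_k\cdot(z_k-o)+\frac1U.$$
So $S_k\Phi_k+D(o,z_k)$ grows by at most $1/U$ per iteration. Its initial value is at most $1+(1+m\nu)\log m\le1+2\log m$. Every step size is at least 1, so $k\le S_{k-1}<U$. Hence
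$$S_k\Phi_k+D(o,z_k)\le2+2\log m\le L.$$
By Claim 6(c) in the appendix, $D(o,z_k)\ge\|z_k\|_1/2-2$. Thus $\|z_k\|_1\le8+4\log m\le L$. Inequality (3) now follows from the definition of $z^+$. □

The next lemma is proved in subsections 2.2–2.4.

**Lemma 3.** *In every iteration, FindStep returns an admissible vector in expected time $O(L^5N)$.*

**Proof:** [Theorem 1] Let $K$ be the last iteration and $S=S_K$, so that $U\le S\le2U$. Put $\hat x=\sum_{k=1}^Ka_kx_k/(S-1)$, which is a convex combination of the iterates. Summing the first inequality in (3) and using convexity,
$$g_j(\hat x)\le1+\frac L{S-1}\le1+\frac{L^2}S.$$

Next we bound $\|\hat x\|_1$. We have $a_k(\|x_k\|_1-1)=\gamma_k\cdot x_k$ and $a_k(x_k-v_k)=S_{k-1}(x_{k-1}-x_k)$. Convexity therefore gives
$$a_k(\|x_k\|_1-1)\le\gamma_k\cdot v_k+S_{k-1}(\Phi_{k-1}-\Phi_k).$$
By admissibility and (4) with $w=0$, we have $\sum_k\gamma_k\cdot v_k\le1+D(0,z_0)\le2$. Summation by parts and Lemma 2 give
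$$\sum_kS_{k-1}(\Phi_{k-1}-\Phi_k)\le\Phi_0+\sum_ka_k\Phi_k\le1+L\sum_k\frac{a_k}{S_k}\le1+L\log S\le1+L^2.$$
Hence $\|\hat x\|_1\le1+(3+L^2)/(S-1)\le1+2L^2/S$. Since $p=\hat x/\|\hat x\|_1$,
$$g_j(p)=\|\hat x\|_1\,g_j(\hat x)\le\Big(1+\frac\varepsilon{5n}\Big)\Big(1+\frac\varepsilon{10n}\Big)\le1+\frac\varepsilon n.$$
This is (2). As in [11], the AM-GM inequality then gives $f(o)/f(p)\le(o\cdot g(p))^n\le e^\varepsilon$.

It remains to count iterations. The weight doubles until it reaches $\kappa$. After that,
$$\sqrt{S_k}-\sqrt{S_{k-1}}=\frac{\sqrt{\kappa S_{k-1}}}{\sqrt{S_k}+\sqrt{S_{k-1}}}\ge\frac{\sqrt\kappa}3.$$
So $K=O(L+\sqrt{U/\kappa})=O\big(L+L\sqrt{n(n+m)/(N\varepsilon)}\big)$, and Lemma 3 gives the running time. □

**Corollary 1.** *For $A$ and $\varepsilon$ as in Definition 1, the proportionally fair packing problem $\max\{\sum_i\log w_i: w>0,\ A^Tw\le\mathbf 1\}$ can be solved to additive error $\varepsilon$ in the same expected time.*

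**Proof:** By (2), the vector $w_i=1/((n+\varepsilon)A_ip)$ is feasible. Every feasible $w'$ satisfies $\sum_iw'_iA_ip\le1$, so $\prod_i(nw'_iA_ip)\le1$ by AM-GM. Hence $\prod_i(w'_i/w_i)\le(1+\varepsilon/n)^n\le e^\varepsilon$. □

### 2.2 The Subproblem of One Iteration

Fix an iteration, with data $x,z,S,a$. The function $(S+a)F(x^+(v))+D(v,z)$ is strictly convex and coercive on $v\ge0$. Let $v^*$ be its minimizer. Define
$$\theta=\frac aS\le1,\qquad B_{ij}=\frac{\theta A_{ij}}{A_ix},\qquad b_j=\sum_iB_{ij},\qquad \sigma=\frac{S+a}n,\qquad y(t)=\frac t{1+t}.$$
Substitution gives
$$b_j=n\theta g_j(x),\qquad \sigma b_j=a(1+\theta)g_j(x),\qquad \gamma_j(v)=a-\sigma b_j+\sigma\big(B^Ty(Bv)\big)_j.$$
Put $c_j=a-\sigma b_j-\ell(z_j)$, $u^*=Bv^*$ and $y^*=y(u^*)$. The optimality conditions are
$$G^*:=c+\sigma B^Ty^*+\ell(v^*)\ge0,\qquad v^*_jG^*_j=0\ \text{ for all } j. \tag{5}$$
They say exactly that $z^+(v^*)=v^*$.

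**Lemma 4.** *We have $\|v^*\|_1\le L$. For every $j$,*
$$c_j\ge-\Lambda,\qquad b_j\le\Lambda n,\qquad \sigma b_j^2\le\Lambda n,\qquad \sigma b_j\le6LU.$$
*If $v^*_j>0$, then also $c_j\le0$ and $\sigma(B^Ty^*)_j\le\Lambda$.*

**Proof:** Since $z^+(v^*)=v^*$, the vector $v^*$ is admissible. Lemma 2, applied to this choice of step, gives $\|v^*\|_1\le L$.

The step size at most doubles from one iteration to the next. So (3), or Lemma 1 in the first iteration, gives $g_j(x)\le1+2L/a\le3L$. Since $a\theta\le\kappa$,
$$\sigma b_j\le(1+\theta)(a+2L)\le a+\kappa+4L,$$
and therefore $c_j\ge-\kappa-5L\ge-\Lambda$. Also $b_j\le3Ln$ and $\sigma b_j\le6La\le6LU$, and
$$\sigma b_j^2=na\theta(1+\theta)g_j(x)^2\le18L^2\kappa n.$$
Finally, if $v^*_j>0$, then (5) gives $0\le\sigma(B^Ty^*)_j\le-c_j\le\Lambda$. □

**Lemma 5.** *Every $v\ge0$ with $\|v-v^*\|_1\le5L\sqrt{m\nu}$ is admissible.*

**Proof:** Let $\rho=\|v-v^*\|_1$. The function $y$ is 1-Lipschitz, so
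$$|\gamma_j(v)-\gamma_j(v^*)|\le\sigma(\max_lb_l)^2\rho\le\Lambda n\rho\le1.$$
Hence $z^+_j(v)+\nu$ is within a factor $e^{\Lambda n\rho}$ of $v^*_j+\nu$. It follows that
$$\|v-z^+(v)\|_1\le\rho+2\Lambda n\rho(L+1)\le5L\Lambda n\rho.$$
Moreover $|\gamma_j(v)|\le\max(a,\sigma b_j)\le6LU$. By (1), the product of these two bounds is at most $150L^3U\Lambda n\sqrt{m\nu}\le1/U$. □

### 2.3 Implementing FindStep

We approach $v^*$ in rounds. A round maintains a vector $v$ and a separate estimate $u\ge0$ of $u^*$. It starts with two exact matrix-vector products, and then each step samples at most two entries of $B$.

Each row has a *level* $\beta_i$, which bounds all values of $y(u_i)$ seen so far in the round. Each column has a *load* $M_j=\sigma\sum_iB_{ij}\beta_i$, and is either *live* or *retired*. The step length and the number of steps are
$$h=1/\lceil10^6L\Lambda(n+m)\rceil,\qquad T=4/h.$$

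```
Procedure FindStep(x, z, S, a)
  repeat
      (v, u) ← (0, 0)
      do ⌈log₂(2Λ/ν)⌉ times:  (v, u) ← Round(v, u)
  until v is admissible
  return v

Procedure Round(v̄, ū)
  q ← B v̄;  ȳ ← y(ū);  compute σBᵀȳ
  v ← v̄ + ν·1;  u ← ū;  all β_i ← ν;  all columns are live;  Tidy
  do T times
      draw j uniformly from {1,…,m}
      if j is live, draw i with probability σ·B_ij·β_i / M_j and set
          ξ_j ← c_j + σ(Bᵀȳ)_j + ℓ(v_j) + M_j·(y(u_i) − ȳ_i)/β_i
      draw j' with probability π_j' proportional to v_j' + v̄_j' + 2ν
      draw i' with probability B_i'j' / b_j'
      d ← the vector with b_j'·(v_j' − v̄_j')/π_j' in place i', 0 elsewhere
      if j is live, v_j ← v_j·(1 − h·m·ξ_j)
      u ← max{0, (1−h)u + h(q + d)}
      Tidy
  return the pair (v, u) held after t steps, for t uniform in {0,…,T−1}

Procedure Tidy
  if ‖v‖₁ > L, rescale v to have norm L
  double each β_i until β_i ≥ y(u_i)
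  retire each live j with c_j > 0 or M_j > 1000Λ, and set its v_j to 0
```

We always have $0\le y(u_i),\bar y_i\le\beta_i$. For a live column it follows that $|\xi_j|\le\Lambda+2M_j+L\le2002\Lambda$. Thus $|hm\xi_j|\le1/2$, and live coordinates stay positive.

Write $\Delta=y(u)-y^*$. We measure the error of a pair $(v,u)$ by $J=J_1+J_2$, where
$$J_1=\sum_j(v_j-v_j^*)\big(\ell(v_j)-\ell(v^*_j)\big),\qquad J_2=\sigma\sum_i(u_i-u_i^*)\Delta_i=\sigma\sum_i(1+u_i)(1+u^*_i)\Delta_i^2.$$
A bar marks the same quantities for the input pair $(\bar v,\bar u)$. If $\|v\|_1\le L$, then Cauchy-Schwarz and Claim 6(a) give
$$\|v-v^*\|_1^2\le4L\sum_j\frac{(v_j-v^*_j)^2}{v_j+v^*_j+2\nu}\le4LJ_1. \tag{6}$$

**Lemma 6.** *If $\bar v,\bar u\ge0$ and $\|\bar v\|_1\le L$, then the pair returned by Round satisfies $\mathbb E J\le\bar J/2+mL\nu$.*

The proof takes four claims. The first expresses the bounded curvature at $v^*$.

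**Claim 1.** *For every $X\in\mathbb R^n$, $\ \sum_jv^*_j(\sigma B^TX)_j^2\le\Lambda\sigma\sum_i(1+u_i^*)X_i^2$.*

**Proof:** Suppose $v^*_j>0$. Then $y^*_i>0$ whenever $B_{ij}>0$. Summing over such $i$, Cauchy-Schwarz and Lemma 4 give
$$(\sigma B^TX)_j^2\le\sigma(B^Ty^*)_j\cdot\sigma\sum_i\frac{B_{ij}X_i^2}{y^*_i}\le\Lambda\sigma\sum_i\frac{B_{ij}X_i^2}{y_i^*}.$$
Multiply by $v^*_j$, sum over $j$, and use $u^*_i/y^*_i=1+u^*_i$. □

In the next two claims, expectations refer to a single step, given the current state. Moments of $\xi_j$ are conditional on column $j$ being drawn.

**Claim 2.** *We have*
$$\sum_{j\text{ live}}v^*_j\,\mathbb E\xi_j^2\le15000\Lambda(J+\bar J),\qquad \mathbb Ed=B(v-\bar v),\qquad \sigma\,\mathbb E\|d\|_2^2\le4L\Lambda n(J+\bar J).$$

**Proof:** For a live $j$ with $v_j^*>0$, condition (5) gives
$$\xi_j=(\sigma B^T\bar\Delta)_j+\big(\ell(v_j)-\ell(v^*_j)\big)+M_j\frac{y(u_i)-\bar y_i}{\beta_i}.$$
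We bound the second moments of the three terms, summed with weights $v_j^*$. The first contributes at most $\Lambda\bar J_2$, by Claim 1. The second contributes at most $2LJ_1$, by Claim 6(b). The third contributes
$$\sum_{j\text{ live}}v^*_jM_j\,\sigma\sum_iB_{ij}\frac{(y(u_i)-\bar y_i)^2}{\beta_i}\le1000\Lambda\sigma\sum_i(1+u^*_i)\frac{y^*_i\,(y(u_i)-\bar y_i)^2}{\beta_i}.$$
There are two cases for the last fraction.

- If $\beta_i\ge y^*_i/2$, it is at most $4(\Delta_i^2+\bar\Delta_i^2)$.
- If $\beta_i<y^*_i/2$, then $|\Delta_i|\ge y^*_i/2$, and the fraction is at most $y^*_i\beta_i\le2\Delta_i^2$.

So the third contribution is at most $4000\Lambda(J_2+\bar J_2)$. Three times the sum of the contributions is at most $15000\Lambda(J+\bar J)$.

The formula for $\mathbb Ed$ is immediate. The normalizing constant of $\pi$ is at most $4L$, so Lemma 4 and Claim 6(a) give
$$\sigma\,\mathbb E\|d\|_2^2\le4L\Lambda n\sum_j\frac{(v_j-\bar v_j)^2}{v_j+\bar v_j+2\nu}\le4L\Lambda n(J_1+\bar J_1).\qquad\square$$

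Extend $y$ by zero to negative arguments, and let $W_i(s)=\int_{u_i^*}^s(y(t)-y^*_i)\,dt$. This function is convex, has minimum 0, and has a 1-Lipschitz derivative. Consequently
$$\Delta_i^2/2\le W_i(u_i)\le(u_i-u_i^*)\Delta_i. \tag{7}$$
Our potential is the nonnegative quantity
$$V=\sum_{j\text{ live}}H(v^*_j,v_j)+\sigma\sum_iW_i(u_i).$$
Let $Z$ be the sum of $v^*_j$ over the retired columns.

**Claim 3.** *Tidy never increases $V$. The expected change of $V$ in one step is at most*
$$-hJ+h\Lambda Z+\frac h{50}(J+\bar J).$$

**Proof:** Rescaling by a factor $\rho=L/\|v\|_1<1$ changes $V$ by at most $L\log(1/\rho)-L(1/\rho-1)\le0$. Retiring a column removes a nonnegative term. This proves the first statement.

*The update of $v$.* For every column put
$$\mu_j=c_j+\sigma(B^Ty(u))_j+\ell(v_j)\ge-\Lambda.$$
For live columns $\mu_j=\mathbb E\xi_j$. Since $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, the expected change of the first sum in $V$ is at most
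$$-h\sum_{j\text{ live}}(v_j-v^*_j)\mu_j+h^2m\sum_{j\text{ live}}v^*_j\,\mathbb E\xi_j^2.$$
By (5), $(v-v^*)\cdot G^*\ge0$, and hence $(v-v^*)\cdot\mu\ge J_1+\sigma\Delta\cdot B(v-v^*)$. A retired column contributes $-v^*_j\mu_j\le\Lambda v^*_j$ to the left side of this inequality. So the expected change is at most
$$-hJ_1-h\sigma\Delta\cdot B(v-v^*)+h\Lambda Z+15000h^2\Lambda m(J+\bar J). \tag{8}$$

*The update of $u$.* Before truncation at zero the new vector is $u+\alpha+r$, where
$$\alpha=h(u^*-u),\qquad r=h(q+d-u^*).$$
Truncation does not increase any $W_i$. Let $\eta_i=y(u_i+\alpha_i)-y(u_i)$. Since $u_i+\alpha_i\ge0$, we have $|\eta_i|\le|\alpha_i|/(1+u_i)$. Smoothness and convexity at the point $u_i+\alpha_i$ give
$$\begin{aligned}W_i(u_i+\alpha_i+r_i)-W_i(u_i)&\le(\Delta_i+\eta_i)(\alpha_i+r_i)+r_i^2/2\\&\le\Delta_i(\alpha_i+r_i)+\frac{2\alpha_i^2}{1+u_i}+r_i^2.\end{aligned}$$
Here $\alpha_i^2/(1+u_i)=h^2(1+u^*_i)(u_i-u^*_i)\Delta_i$, and $1+u^*_i\le2L\Lambda n$ by Lemma 4. Next, $\mathbb Er=hB(v-v^*)$. By (6),
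$$\sigma\|q-u^*\|_2^2\le\Lambda n\|\bar v-v^*\|_1^2\le4L\Lambda n\bar J,$$
and together with Claim 2 this gives $\sigma\mathbb E\|r\|_2^2\le16h^2L\Lambda n(J+\bar J)$. The expected change of the second sum in $V$ is therefore at most
$$-hJ_2+h\sigma\Delta\cdot B(v-v^*)+20h^2L\Lambda n(J+\bar J). \tag{9}$$

When we add (8) and (9), the bilinear terms cancel. The claim follows because $h(15000\Lambda m+20L\Lambda n)\le1/50$. □

It remains to control the retired mass. From now on a subscript $t$ refers to the state after $t$ steps, $d_t$ is the vector drawn from that state, and expectations cover the whole round. Write $J^{(t)}$ for the error at time $t$, and put
$$Q=h\sum_{t<T}\mathbb EJ^{(t)}.$$

**Claim 4.** $\ 4\Lambda\,\mathbb EZ_T\le(\mathbb EV_T+Q+\bar J)/50.$

**Proof:** The idea is that $u_i$ decays slowly apart from noise, so a large value must show up in its time average or in its final value.

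The vectors $\zeta_t=d_t-B(v_t-\bar v)$ are martingale differences. Let $R_i=\max_{t\le T}|h\sum_{s<t}\zeta_{s,i}|$. By Doob's $L^2$ inequality and Claim 2,
$$\sigma\,\mathbb E\|R\|_2^2\le16hL\Lambda n(Q+4\bar J)\le Q+4\bar J. \tag{10}$$
Since $Bv_t\ge0$, we also have
$$u_{t+1}\ge(1-h)u_t+h\zeta_t. \tag{11}$$

Fix a row and omit its index. We show that $Y=\max_{s\le T}y(u_s)$ satisfies
$$Y\le4\Big(y(u_T)+h\sum_{t<T}y(u_t)+R\Big). \tag{12}$$
This is clear if $u_T\ge1$, or if the maximum is attained at $s=T$. Otherwise let $s<T$ attain it. Let $s'$ be the last time in $[s,T]$ at which $u\ge1$, or $s'=s$ if there is none. Then $s'<T$ and $u_{s'}\ge Y$. For $t>s'$ we have $u_t<1$, and so $u_t\le2y(u_t)$. Summing (11) from $s'$ to $T-1$ gives
$$(1-h)u_{s'}\le u_T+h\sum_{s'<t<T}u_t+2R,$$
and (12) follows.

Define
$$X_i=\begin{cases}|\Delta_{T,i}|+h\sum_{t<T}|\Delta_{t,i}|+R_i&\text{if }u^*_i<1,\\0&\text{otherwise.}\end{cases}$$
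Then $Y_i\le20y^*_i+4X_i$ for every row. In the first case this follows from (12) and $hT=4$. In the second case $Y_i\le1\le2y^*_i$.

Now let $j$ be a retired column with $v^*_j>0$. By Lemma 4 it has $c_j\le0$, so it was retired because of its load. The levels satisfy $\beta_i\le\nu+2Y_i$, and $\sigma b_j\nu\le1\le\Lambda$. Therefore
$$1000\Lambda<M_j\le\Lambda+40\,\sigma(B^Ty^*)_j+8(\sigma B^TX)_j\le41\Lambda+8(\sigma B^TX)_j.$$
Thus $(\sigma B^TX)_j>100\Lambda$. Claim 1 now gives $10^4\Lambda^2Z_T\le2\Lambda\sigma\|X\|_2^2$, that is,
$$4\Lambda Z_T\le\sigma\|X\|_2^2/1250.$$
Finally, (7), (10), Cauchy-Schwarz and the bound $\sigma\|\Delta_t\|_2^2\le J^{(t)}$ give
$$\sigma\,\mathbb E\|X\|_2^2\le3\big(2\,\mathbb EV_T+4Q+(Q+4\bar J)\big)\le15(\mathbb EV_T+Q+\bar J).$$
Since $15/1250<1/50$, the claim follows. □

**Proof:** [Lemma 6] By Claim 6(c), (7) and the first part of Claim 3,
$$V_0\le\bar J+m\nu(1+L)\le\bar J+2mL\nu.$$
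Sum Claim 3 over the $T$ steps. Using $Z_t\le Z_T$ and Claim 4, we get
$$\mathbb EV_T\le V_0-Q+\frac{Q+4\bar J}{50}+\frac{\mathbb EV_T+Q+\bar J}{50}.$$
As $V_T\ge0$, this gives $0.96\,Q\le1.1\,\bar J+2mL\nu$. The expected error of the returned pair is $Q/4\le\bar J/2+mL\nu$. □

### 2.4 The Cost of a Round

**Claim 5.** *Round can be carried out in $O(L^4N)$ operations.*

**Proof:** The initialization, and copying out the returned state, take $O(N)$ operations apart from changes of level. We use three data structures.

*The vector $v$.* Store it as a scalar times a vector held in a binary tree of partial sums. Reading or changing one coordinate, rescaling, and sampling proportionally to $v$ each cost $O(L)$. The distribution $\pi$ is a mixture of this distribution and a fixed one.

*The columns.* For each column keep two such trees, with weights $B_{ij}$ and $\sigma B_{ij}\beta_i$. The root of the second holds $M_j$. When $\beta_i$ doubles, update the columns that meet row $i$ and check their loads. Each level stays in $[\nu,2)$, so it doubles $O(L)$ times. All these updates together cost $O(NL^2)$.

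*The vector $u$.* Store it as $u_t=q+(1-h)^tw$. Because $q\ge0$, truncation can act only in the sampled row $i'$, so a step changes only $w_{i'}$. We check that row's level directly. Any other row can exceed its level only if $\beta_i<1$ and $w_i<0$. It does so when $(1-h)^t$ falls below
$$\frac{q_i-\beta_i/(1-\beta_i)}{-w_i}.$$
Keep these thresholds in a heap, and recompute one whenever its $w_i$ or $\beta_i$ changes.

The total cost is $O(NL^2+TL)$. Since $\kappa(n+m)\le3N$, we have $T=O(L^3N)$. □

**Proof:** [Lemma 3] By Lemma 4, the error of the pair $(0,0)$ is
$$v^*\cdot\ell(v^*)+v^*\cdot\sigma B^Ty^*\le L^2+\Lambda L\le2\Lambda L.$$
By Lemma 6, after $\lceil\log_2(2\Lambda/\nu)\rceil=O(L)$ rounds we have $\mathbb EJ\le3mL\nu$. Then (6) gives $\mathbb E\|v-v^*\|_1^2\le12mL^2\nu$. By Markov's inequality and Lemma 5, $v$ is admissible with probability greater than $1/2$. The expected number of attempts is thus at most two, and by Claim 5 each costs $O(L^5N)$. □

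This completes the proof of Theorem 1. We have not optimized the constants, and we do not analyze finite precision.

## 3 A Lower Bound

For fixed $\varepsilon$ and $n\le m$, the bound of Theorem 1 is $\tilde O(\sqrt{Nnm})$, which is at most $\tilde O(nm)$. A standard hiding argument shows that on dense inputs this is optimal up to logarithmic factors.

**Theorem 2.** *Let $n,m\ge2$ and $0<\varepsilon<1/2$. Suppose that a randomized algorithm reads at most $q$ entries, and returns an $e^\varepsilon$-approximate solution with probability at least $2/3$ for every $A\in\{0,1\}^{n\times m}$ without zero rows or columns. Then $q\ge nm/24$.*

**Proof:** Let $A^0$ have exactly one zero in each column, placed in an independent, uniformly random row. Let $A^j$ be obtained from $A^0$ by turning the zero of column $j$ into a one. The optimum for $A^j$ is 1. Every probability vector $p$ satisfies $\sum_iA^j_ip=n-(1-p_j)$, so $f(p)\le e^{-(1-p_j)}$. An $e^\varepsilon$-approximate solution must therefore have $p_j>1/2$.

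Run the algorithm on $A^0$, allowing at most $q$ reads. While fewer than $n/2$ entries of a column have been read, a new entry of that column is zero with conditional probability at most $2/n$. At most $2q/n$ columns receive $n/2$ or more reads. So the expected number of zeros found is at most $4q/n$.

With the same random choices, the runs on $A^j$ and $A^0$ coincide unless the zero of column $j$ is found. The output on $A^0$ has $p_j>1/2$ for at most one $j$. Averaging over $j$ gives $2/3\le(4q/n+1)/m$, and hence $q\ge n(2m/3-1)/4\ge nm/24$. □

## A Elementary Inequalities

**Claim 6.** *Let $r,s,t>0$.*

(a) $\dfrac{(s-t)^2}{s+t}\le(s-r)\log\dfrac sr+(t-r)\log\dfrac tr.$

(b) $s\log^2(t/s)\le\big(1+|\log(t/s)|\big)(t-s)\log(t/s).$

(c) $t/2-s\log2\le H(s,t)\le(s-t)\log(s/t)$. *Also, for $s\ge0$,*
$$H(s,t)\le H(s+\nu,t)+\nu\big(1+\log(t/\nu)\big).$$

**Proof:** (a) The left side is at most
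$$2(\sqrt s-\sqrt t)^2\le4(\sqrt s-\sqrt r)^2+4(\sqrt t-\sqrt r)^2.$$
By Cauchy-Schwarz, $4(\sqrt s-\sqrt r)^2=\big(\int_r^sw^{-1/2}dw\big)^2\le(s-r)\log(s/r)$, and likewise for $t$.

(b) With $w=\log(t/s)\ne0$, the claim reads $w/(e^w-1)\le1+|w|$. This follows from $e^{|w|}\ge1+|w|$.

(c) The function $H$ is nonnegative. The first two bounds follow from
$$H(s,t)=H(s,t/2)+t/2-s\log2,\qquad H(s,t)+H(t,s)=(s-t)\log(s/t).$$
The last follows from
$$H(s,t)-H(s+\nu,t)=s\log\frac s{s+\nu}+\nu\log\frac t{s+\nu}+\nu.\qquad\square$$
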